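# ZERO PATTERNS AND THE INTERIOR OF THE COMPLETELY POSITIVE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a nonnegative $n\times m$ matrix of rank $n$ with $BB^T$ entrywise positive. Dickinson [*Electronic Journal of Linear Algebra*, 20:723–729, 2010] proved that $BB^T$ is an interior point of the completely positive cone if $B$ has a positive column, and left open how to recognise interior points from a general factor $B$. Join two indices whenever some column of $B$ vanishes exactly at those two positions. We show that $BB^T$ is an interior point unless this graph, apart from isolated vertices, is a disjoint union of paths or a single cycle of length at least five. For $n\ge5$, each of these exceptional graphs is contained in the graph of a boundary example. When all columns have at most two zero entries, we give a necessary and sufficient condition, which can be checked in polynomial time for rational $B$. When three zero entries per column are allowed, we prove that the question is NP-hard.

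**Key words.** Completely positive matrices, Copositive matrices, Zero patterns, Computational complexity.

**AMS subject classifications.** 15A23, 15B48, 68Q17.

## 1. Introduction

Many hard optimisation problems can be written as linear problems over the completely positive cone. Strict feasibility in such a problem means membership in the interior of the cone. Completely positive matrices are usually presented through a factorisation $BB^T$ with $B\ge0$, so one would like to read this property from $B$.

Inequalities between vectors or matrices are entrywise. Our notation is as follows:

- $\mathcal S$ and $\mathcal S_+$ are the symmetric and the positive semidefinite $n\times n$ matrices.
- $\mathcal C=\{A\in\mathcal S\mid x^TAx\ge0\text{ for all }x\ge0\}$ is the copositive cone.
- $\mathcal C^*=\{BB^T\mid B\ge0\}$, its dual, is the completely positive cone.
- $\mathcal V^A=\{u\ge0\mid u^TAu=0\}$ is the set of zeros of $A$.
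- $Z(u)=\{j\mid u_j=0\}$, and $H_j=\{x\mid x_j=0\}$.
- $x_V$ and $A_V$ are the subvector and principal submatrix indexed by $V$.
- $\operatorname{neg}(A|H)$ is the largest dimension of a subspace of $H$ on which $x^TAx$ is negative definite, and $\operatorname{neg}(A)=\operatorname{neg}(A|\mathbb R^n)$.

Dür and Still [7] described $\operatorname{int}(\mathcal C^*)$ by factors with $n$ independent positive columns. Dickinson [4, Theorem 3.5] showed that one positive column is enough:

$$\operatorname{int}(\mathcal C^*)=\{BB^T\mid B\ge0,\ \operatorname{rank}B=n,\ B\text{ has a positive column}\}.\tag{1.1}$$

An interior point may also have factors with no positive column. The problem of deciding interiority from an arbitrary factor is stated as open in [4].

Several results bear on this problem. The conditions $\operatorname{rank}B=n$ and $BB^T>0$ are necessary. Given these, a result of Baumert [1, Corollary 3.7] implies that a column with a single zero entry is sufficient. The work closest to ours is that of Hildebrand [9]. For $n\geq 5$, he gives a semidefinite description of the copositive matrices vanishing at $n$ given nonnegative vectors whose sets $Z(u)$ are the edges of an $n$-cycle. He also constructs such matrices that are not positive semidefinite. Zhou and Fan [16] test interiority by a hierarchy of semidefinite relaxations, Pfeffer and Samper [13] describe the boundary for $n=5$, and Krone and Kubjas [10] relate zero patterns to the rigidity of factorisations. Membership in $\mathcal C^*$ is NP-hard [5], but in that problem no factorisation is supplied.

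Let $G(B)$ be the graph on $\{1,\dots,n\}$ whose edges are the two-element sets $Z(u)$, where $u$ is a column of $B$. Call a graph *thin* if, after its isolated vertices are deleted, it is a possibly empty disjoint union of paths or a single cycle of length at least five. We prove three results.

1. If $\operatorname{rank}B=n$, $BB^T>0$ and $G(B)$ is not thin, then $BB^T$ is an interior point. The remaining columns of $B$ are unrestricted. For $n\ge5$, no thin subgraph of $G(B)$ gives such a guarantee (Theorems 3.2 and 3.3).
2. If all columns have at most two zero entries, or if the columns of this kind span $\mathbb R^n$, there is an exact criterion for interiority. For rational $B$ it can be checked in polynomial time (Theorems 3.4 and 3.5).
3. Deciding interiority from a rational factor with at most three zero entries per column is NP-hard (Theorem 4.4).

Thus, unless $\mathrm P=\mathrm{NP}$, the problem from [4] for factors with at most $k$ zeros per column has a polynomial-time solution exactly when $k\le2$. We begin with the zeros of the copositive matrices that support $\mathcal C^*$.

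## 2. Zeros with two vanishing entries

The following facts go back to [3, 1].

**Lemma 2.1.** *Let $A\in\mathcal C$ and $u\in\mathcal V^A$. Then $Au$ is nonnegative and supported in $Z(u)$. If $x$ is nonnegative on $Z(u)$ and $x^TAu=0$, then $x^TAx\ge0$. In particular, $\operatorname{neg}(A)\le|Z(u)|$.*

*Proof.* If $x$ is nonnegative on $Z(u)$, then $u+\varepsilon x\ge0$ for small $\varepsilon>0$. Hence $2x^TAu+\varepsilon x^TAx\ge0$, which gives the first two assertions. The form is therefore nonnegative on the vectors vanishing on $Z(u)$, which gives the last. ∎

**Definition 2.2.** A matrix $A\in\mathcal C\setminus\mathcal S_+$ is an *obstruction* if for all $i,j$ there is a $u\in\mathcal V^A$ with $u_iu_j>0$.

**Lemma 2.3.** *Let $A$ be an obstruction. Then $\operatorname{neg}(A)\ge2$, and so $|Z(u)|\ge2$ for all $u\in\mathcal V^A$. If $u\in\mathcal V^A$ and $|Z(u)|=2$, then:*

(a) *$\operatorname{neg}(A)=2$, and $\operatorname{neg}(A|H_j)\le1$ for $j\in Z(u)$;*

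(b) *$Au$ is positive on $Z(u)$, so $u^TAv>0$ for every $v\ge0$ with $Z(u)\not\subseteq Z(v)$;*

(c) *every vector in $\ker A$ vanishes on $Z(u)$.*

*Proof.* Suppose that $\operatorname{neg}(A)=1$, and write $x^TAx=\|Qx\|^2-(g^Tx)^2$. If $v,w\in\mathcal V^A$ and $(g^Tv)(g^Tw)\ge0$, then

$$0\le v^TAw\le\|Qv\|\,\|Qw\|-|g^Tv|\,|g^Tw|=0,$$

so $v+w\in\mathcal V^A$. Hence $\mathcal V^A$ is the union of two convex cones. Neither contains a positive vector, by Lemma 2.1. So one lies in some $H_i$ and the other in some $H_j$, contrary to Definition 2.2. Thus $\operatorname{neg}(A)\ge2$.

Now let $Z(u)=\{j,k\}$. The form is nonnegative on $H_j\cap H_k$, which proves (a). If $(Au)_k=0$, then Lemma 2.1, applied to $x$ or $-x$, shows that the form is nonnegative on $H_j$. If $x\in\ker A$ does not vanish on $Z(u)$, then the form is nonnegative on the hyperplane $(H_j\cap H_k)+\mathbb Rx$. Both conclusions contradict $\operatorname{neg}(A)=2$. ∎

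The next two lemmas give lower bounds for a form, first on a subspace and then on a cone.

**Lemma 2.4.** *Let $A\in\mathcal S$ and $\operatorname{neg}(A|H)\le1$. Let $a,b\in H$ satisfy $a^TAa=b^TAb=0$ and $a^TAb>0$. Then*

$$x^TAx\ge\frac{2(a^TAx)(b^TAx)}{a^TAb}\qquad\text{for all }x\in H.$$

*Proof.* The difference of the two sides is $\tilde x^TA\tilde x$, where

$$\tilde x=x-\frac{b^TAx}{a^TAb}\,a-\frac{a^TAx}{a^TAb}\,b.$$

This vector is $A$-orthogonal to $a-b$, at which the form is negative. Hence $\tilde x^TA\tilde x\ge0$. ∎

**Lemma 2.5.** *Let $A\in\mathcal S$ and $u\in\mathcal V^A$. Suppose that $Au$ is nonnegative and supported in a set $V$, and that $u_V\ne0$. If $x^TAx\ge0$ whenever $x_V$ is nonnegative and has a zero entry, then $x^TAx\ge0$ whenever $x_V\ge0$.*

*Proof.* Write $x=\tilde x+tu$, where $t\ge0$ and $\tilde x_V$ is nonnegative with a zero entry. Then $x^TAx=\tilde x^TA\tilde x+2t\,\tilde x^TAu\ge0$. ∎

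**Theorem 2.6.** *If $A$ is an obstruction, then the two-element sets $Z(u)$ with $u\in\mathcal V^A$ are the edges of a thin graph.*

*Proof.* Let $Z(u)$ and $Z(v)$ be distinct edges containing $j$. By Lemmas 2.3 and 2.4,

$$x^TAx\ge\frac{2(u^TAx)(v^TAx)}{u^TAv}\qquad(x\in H_j).\tag{2.1}$$

Together with Lemma 2.3(b), this gives

$$w\in\mathcal V^A,\ w_j=0\quad\Longrightarrow\quad Z(w)\supseteq Z(u)\ \text{ or }\ Z(w)\supseteq Z(v).\tag{2.2}$$

In particular, every vertex has degree at most two.

Suppose that the graph contains a cycle, with vertex set $V$. For $j\in V$, apply (2.1) to the two edges of the cycle at $j$. The vectors $Au$ and $Av$ are nonnegative and supported in $V$, so $x^TAx\ge0$ whenever $x_V\ge0$ and $x_j=0$. By Lemma 2.5, the form is nonnegative whenever $x_V\ge0$.

A zero $w$ with $w_V>0$ would then be an unconstrained local minimiser of the form, which is impossible as $A\notin\mathcal S_+$. By (2.2), every zero therefore vanishes at both ends of some edge of the cycle. It follows that the graph has no other edges.

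Finally, a cycle of length three or four has two vertices $i,j$ that between them meet all its edges. We would then have $w_iw_j=0$ for all $w\in\mathcal V^A$, contrary to Definition 2.2. ∎

To construct examples, we work with the inverse of $A$.

**Lemma 2.7.** *Let $W\in\mathcal S$ be nonsingular, and positive semidefinite on the kernel of a linear map $\pi$. Suppose that every vector in the image of $\pi$ equals $\pi z$ for some $z\ge0$ with $z^TWz\le0$. Then $W^{-1}\in\mathcal C$.*

*Proof.* Given $x\ge0$, put $\eta=W^{-1}x$ and choose such a $z$ with $\pi z=\pi\eta$. Then

$$0\le(\eta-z)^TW(\eta-z)=x^TW^{-1}x-2x^Tz+z^TWz\le x^TW^{-1}x.\qquad∎$$

For $r\ge2$, index the coordinates of $\mathbb R^{r+3}$ cyclically by $0,1,\dots,r+2$, with unit vectors $e_i$. Define a symmetric matrix $K$ by

$$K_{ik}=(i-k)^2-1,\quad K_{0i}=i-1,\quad K_{r+1,i}=r-i,\quad K_{r+2,i}=1,\quad K_{0,r+1}=\tfrac12\tag{2.3}$$

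for distinct $i,k\in\{1,\dots,r\}$, with all remaining entries zero. An entry of $K$ is zero if its indices are equal or cyclically adjacent, and positive otherwise. Hence $y^TKy=0$ on the set

$$\Gamma=\bigcup_i\operatorname{cone}\{e_i,e_{i+1}\}.$$

**Lemma 2.8.** *There is a linear map $\pi:\mathbb R^{r+3}\to\mathbb R^2$ such that $\pi(\Gamma)=\mathbb R^2$ and $K$ is positive definite on $\ker\pi$. Moreover, $K$ is nonsingular and $K^{-1}$ is copositive.*

*Proof.* With all sums taken over $1\le i\le r$, put

$$\sigma=\sum y_i,\qquad\tau=\sum iy_i+\tfrac12(y_{r+1}-y_0),\qquad\rho=\sum(i^2-\tfrac12)y_i-y_0+ry_{r+1}+y_{r+2}.$$

Comparing coefficients gives

$$y^TKy=2\sigma\rho-2\tau^2+\sum y_i^2+\tfrac12(y_0^2+y_{r+1}^2).$$

Let $\pi y=(\sigma-\rho,\tau)$. On $\ker\pi$ the form is a sum of squares. If it vanishes there, then $y_0=\dots=y_{r+1}=0$ and $y_{r+2}=\rho=\sigma=0$.

We have $\pi e_{r+2}=(-1,0)$, $\pi e_0=(1,-\frac12)$ and $\pi e_1=(\frac12,1)$, while $\pi e_1,\dots,\pi e_{r+1}$ lie in the open upper half-plane. The closed polygon through the points $\pi e_i$ thus winds once around the origin, so $\pi(\Gamma)=\mathbb R^2$.

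Being positive definite on $\ker\pi$, the matrix $K$ has at most two nonpositive eigenvalues. Its principal submatrix on $\{0,1,2,3\}$ has zero diagonal blocks of order two and a nonsingular triangular off-diagonal block, and so has two negative eigenvalues. Hence $K$ is nonsingular, and Lemma 2.7 applies. ∎

## 3. Interior points and their factors

We use the duality argument of [4, Theorem 3.2] in the following form.

**Lemma 3.1.** *Let $B\ge0$. Then $BB^T\in\operatorname{bd}(\mathcal C^*)$ if and only if all columns of $B$ lie in $\mathcal V^A$ for some $A\in\mathcal C\setminus\{0\}$. If $\operatorname{rank}B=n$ and $BB^T>0$, then every such $A$ is an obstruction.*

*Proof.* The boundary points of $\mathcal C^*$ are those orthogonal to some nonzero $A\in\mathcal C$. The inner product $\operatorname{trace}(ABB^T)$ is the sum of the nonnegative numbers $u^TAu$ over the columns $u$, which proves the equivalence. If such an $A$ is positive semidefinite, then $AB=0$, which is impossible when $B$ has rank $n$. If $BB^T>0$, the columns supply the zeros required by Definition 2.2. ∎

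We can now relax (1.1).

**Theorem 3.2.** *We have*

$$\operatorname{int}(\mathcal C^*)=\left\{BB^T\ \middle|\ \begin{array}{l}B\ge0,\ \operatorname{rank}B=n,\ BB^T>0,\text{ and either some column of }B\\ \text{has at most one zero entry or }G(B)\text{ is not thin}\end{array}\right\}.$$

*Proof.* Subgraphs of thin graphs are thin. So Lemma 3.1, Lemma 2.3 and Theorem 2.6 show that no matrix in the right-hand set is a boundary point. The other inclusion follows from (1.1). ∎

Explicitly, it suffices that $G(B)$ contains a vertex of degree at least three, a cycle of length three or four, or a cycle together with one further edge. For example,

$$B=\begin{pmatrix}0&0&0&1&1\\0&1&1&1&0\\1&0&1&1&0\\1&1&0&0&1\\1&1&1&0&1\end{pmatrix}$$

is nonsingular, satisfies $BB^T>0$, and has two zeros in every column. Vertex 1 has degree three in $G(B)$, so $BB^T$ is an interior point. This remains true if the ones are replaced by any positive numbers that keep $B$ nonsingular.

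No further subgraph can be added to this list. For the cycle of length $n$, copositive matrices with the relevant supports were constructed in [9]. Here Lemma 2.8 gives what we need.

**Theorem 3.3.** *Let $n\ge5$, and let $G$ be a thin graph on $\{1,\dots,n\}$. There is a $B\ge0$ of rank $n$, with exactly two zeros in each column, such that $BB^T>0$, $G\subseteq G(B)$ and $BB^T\in\operatorname{bd}(\mathcal C^*)$.*

*Proof.* The edges of $G$ lie on a cycle of some length $\ell$ with $5\le\ell\le n$. Take $K$ of order $\ell$, indexed along this cycle. The vectors $K(e_i+2e_{i+1})$ and $K(2e_i+e_{i+1})$ are nonnegative and vanish exactly at $i,i+1$. They are zeros of $K^{-1}$, and together they span $\mathbb R^\ell$.

Let $\mathbf 1\in\mathbb R^{n-\ell}$ be the all-ones vector. For each of the above vectors $b$, give $B$ the column $(b,\mathbf 1)$ and the columns $(b,\mathbf 1+e_k)$, $1\le k\le n-\ell$. Then $B$ has rank $n$, and its columns are zeros of the copositive matrix $K^{-1}\oplus0$. Any two vertices miss some edge of the cycle, so $BB^T>0$. ∎

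When $G(B)$ is thin, we turn to the values of the entries. Define the linear space

$$\mathcal L(B)=\{A\in\mathcal S\mid Au\text{ is supported in }Z(u)\text{ for each column }u\text{ of }B\}.$$

Linear systems of this kind are used in [6, 9]. By Lemmas 2.1 and 3.1,

$$BB^T\in\operatorname{bd}(\mathcal C^*)\iff\mathcal L(B)\cap\mathcal C\ne\{0\}.\tag{3.1}$$

The next theorem replaces copositivity in (3.1) by explicit sign conditions.

**Theorem 3.4.** *Let $B\ge0$ and $BB^T>0$. Suppose that the set $\mathcal U$ of columns with exactly two zero entries spans $\mathbb R^n$, and let $V$ be the set of non-isolated vertices of $G(B)$. Then $BB^T\in\operatorname{bd}(\mathcal C^*)$ if and only if some $A\in\mathcal L(B)$ has the following properties.*

(i) *$Au$ is positive on $Z(u)$ for all $u\in\mathcal U$.*

(ii) *$A_V$ is nonsingular and has exactly two negative eigenvalues.*

(iii) *With $W=(A_V)^{-1}$, either the edges of $G(B)$ form a cycle and $W$ has nonpositive diagonal, or $W$ has zero diagonal and at least three nonpositive entries in each column.*

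*Moreover, if $BB^T\in\operatorname{bd}(\mathcal C^*)$, then $\dim\mathcal L(B)\le3$.*

*Proof.* Since $\mathcal U$ spans, the range of any $A\in\mathcal L(B)$ is supported in $V$. Thus $A=A_V\oplus0$; compare [15, Theorem 2.1(b)]. The matrix $A$ is copositive, or an obstruction, exactly when $A_V$ is. From now on we write $A$ for $A_V$, restrict the vectors in $\mathcal U$ to $V$, and discard the isolated vertices.

*Necessity.* Let $A\in\mathcal L(B)$ be nonzero and copositive, hence an obstruction. Lemma 2.3 gives (i) and (ii). The hyperplane $H_j$ is the $A$-orthogonal complement of $We_j$, and the value of the form at $We_j$ is $W_{jj}$. So $W_{jj}>0$ would give $\operatorname{neg}(A|H_j)=2$, contrary to Lemma 2.3(a). This proves (iii) if $G(B)$ is a cycle.

Otherwise $G(B)$ is a disjoint union of paths, by Theorem 2.6. For an edge $E=Z(u)$, the equation $WAu=u$ gives

$$W_E(Au)_E=0,\qquad\text{where }(Au)_E>0.\tag{3.2}$$

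So if one diagonal entry of $W_E$ vanishes, then $W_E=0$.

The vectors $Au$, $u\in\mathcal U$, span $\mathbb R^V$, and each path has fewer edges than vertices. Each path therefore has an edge $E$ that supports two independent vectors $Au$. For this edge $W_E=0$, and by (3.2) the same holds all along the path. Hence $W$ has zero diagonal, and each column $We_j$ has at least two zero entries.

If all other entries of $We_j$ were positive, it would be a zero of $A$ with exactly two zero entries. Since $AWe_j=e_j$, this would contradict Lemma 2.3(b).

*Sufficiency.* Assume (i)–(iii), and fix $j\in V$. If $H_j$ contained a negative definite plane, then by (ii) the $A$-orthogonal complement of that plane would be positive definite. This complement contains $We_j$, and $W_{jj}\le0$. Hence $\operatorname{neg}(A|H_j)\le1$.

We claim that there are $a,b\in H_j$ with

$$Aa\ge0,\qquad Ab\ge0,\qquad a^TAa=b^TAb=0,\qquad a^TAb>0.\tag{3.3}$$

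If $j$ lies on two edges, take vectors of $\mathcal U$ belonging to them and use (i). Otherwise $j$ lies on just one edge $Z(a)$, with $a\in\mathcal U$, and the second alternative of (iii) holds. Choose $k\notin Z(a)$ with $W_{jk}\le0$, and $v\in\mathcal U$ with $k\in Z(v)$. Then $v_j>0$. Put

$$b=v_jWe_k-W_{jk}v.$$

We have $b_j=0$, and $Ab=v_je_k-W_{jk}Av$ is nonnegative and supported in $Z(v)$. Equation (3.2) holds by (i), so $W_{Z(v)}=0$ and $b^TAb=(Ab)^TW(Ab)=0$. Also $a^TAb\ge v_ja_k>0$. This proves (3.3).

Lemma 2.4 now shows that $x^TAx\ge0$ for all nonnegative $x\in H_j$. As $j$ was arbitrary, Lemma 2.5 shows that $A$ is copositive, and (3.1) applies.

*Dimension.* Let $A\in\mathcal L(B)$ be an obstruction. In order at most four, every copositive matrix is the sum of a positive semidefinite and a nonnegative matrix [3], and Definition 2.2 would force the second summand to vanish. Hence $|V|\ge5$, and there are $u_1,u_2,u_3\in\mathcal U$ belonging to three distinct edges.

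Let $u\in\mathcal U$, and let $a,b$ be two of the $u_i$ whose edges differ from $Z(u)$. Their restrictions to $Z(u)$ are linearly independent. Otherwise $a-\lambda b$ would vanish on $Z(u)$ for some $\lambda>0$, while the form has the value $-2\lambda a^TAb<0$ there, contrary to Lemma 2.1.

Now suppose that $A'\in\mathcal L(B)$ satisfies the three equations $u_i^TA'u_k=0$, $i<k$. The independence just proved gives first $A'u_i=0$ for $i=1,2,3$, and then $A'u=0$ for all $u\in\mathcal U$. Thus $A'=0$. ∎

**Theorem 3.5.** *Let $B\ge0$ be rational. Suppose that every column has at most two zero entries, or that the columns with at most two zero entries span $\mathbb R^n$. Then one can decide in polynomial time whether $BB^T\in\operatorname{int}(\mathcal C^*)$.*

*Proof.* If $\operatorname{rank}B<n$ or $BB^T$ has a zero entry, the answer is no. Otherwise, if some column has at most one zero entry, the answer is yes by Theorem 3.2.

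In the remaining case Theorem 3.4 applies. Compute a basis of $\mathcal L(B)$. If it has more than three elements, the answer is yes. If not, write $A\in\mathcal L(B)$ in terms of at most three real unknowns.

Conditions (i)–(iii) are determined by the signs of the entries of the vectors $Au$, of the entries of the adjugate of $A_V$, and of the coefficients of the characteristic polynomial of $A_V$. Here the inertia is read off by Descartes' rule of signs. These polynomials have degree at most $n$ and can be computed in polynomial time by interpolation. For a fixed number of real unknowns, the existence of a point satisfying such a combination of sign conditions is decidable in polynomial time [14, Theorem 1.1]. ∎

## 4. Factors with three zeros per column

We reduce from SUBSET SUM, which is NP-complete [8]. An instance consists of positive integers $\alpha_1,\dots,\alpha_d,\beta$, and it is *solvable* if $\sum\alpha_i\xi_i=\beta$ for some $\xi\in\{0,1\}^d$.

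The first lemma is a normalised form of the hardness of quadratic programming with one negative eigenvalue, due to Pardalos and Vavasis [12]. It linearises a square with geometric weights, as in Matsui [11]. Copositivity testing is also known to be hard for matrices with two negative eigenvalues [17]. Our additional task is to make the hard matrix span $\mathcal L(B)$ for a factor $B$ with very few zeros.

**Lemma 4.1.** *From an instance of SUBSET SUM one can compute in polynomial time a rational $\kappa\in(0,1)$, an odd $N\ge3$, a rational matrix $R$ with $N$ rows of unit length, and $p,q\in\mathbb Q^N$ with*

$$(p_1,p_2,p_3)=(1,1,1),\qquad(q_1,q_2,q_3)=(0,2,-2),$$

*such that the following holds. Put*

$$\psi(t)=1-\kappa+\kappa t^2,\qquad\Pi=\{(t,\nu)\mid|t|\le1,\ R\nu+p+tq\ge0\}.$$

*If the instance is solvable, then $\|\nu\|^2<\psi(t)$ at some point of $\Pi$. If not, then $\|\nu\|^2>\psi(t)$ at every point of $\Pi$.*

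*Proof.* Consider the polytope of all $\xi_i,\zeta_{ik}\in[0,1]$, $i<k$, satisfying $\zeta_{ik}\ge\xi_i+\xi_k-1$ and $\sum\alpha_i\xi_i=\beta$. Put $\omega_i=9^{-i}$ and

$$t=\sum_i\omega_i\xi_i\in[0,\tfrac18],\qquad g=\sum_i\omega_i^2\xi_i+2\sum_{i<k}\omega_i\omega_k\zeta_{ik}\in[0,1].$$

A solution of the instance, with $\zeta_{ik}=\xi_i\xi_k$, gives $g=t^2$.

In general, let $\delta_i=\min\{\xi_i,1-\xi_i\}$. Then $\xi_i-\xi_i^2\ge\delta_i/2$, and

$$\xi_i\xi_k-\zeta_{ik}\le\min\{\xi_i\xi_k,(1-\xi_i)(1-\xi_k)\}\le\delta_i.$$

Since $\sum_{k>i}\omega_k\le\omega_i/8$, it follows that $g-t^2\ge\frac14\sum\omega_i^2\delta_i$. If the instance is not solvable, rounding $\xi$ shows that $\sum\alpha_i\delta_i\ge1$. In that case $g-t^2\ge2\gamma$, where $\gamma=\omega_d^2/(8\max_i\alpha_i)$.

Let $\kappa=\gamma/(3d^2)$ and $\nu=\big(1+\tfrac\kappa2(g-1-\gamma),\ \kappa\xi,\ \kappa\zeta\big)$. Then

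$$\|\nu\|^2-\psi(t)=\kappa(g-t^2-\gamma+\kappa\Delta),\qquad0\le\Delta\le2d^2,$$

where $\Delta=\frac14(g-1-\gamma)^2+\|\xi\|^2+\|\zeta\|^2$. So the set of these pairs $(t,\nu)$ has the required property. As $\xi$ and $\zeta$ can be read from $\nu$, this set is given by polynomially many rational inequalities $c^T\nu+a+bt\ge0$.

To normalise them, append a coordinate $\theta$ to $\nu$. Add $\frac12(\|c\|^2-1)\theta$ to each inequality and divide by $\frac12(\|c\|^2+1)$. Its coefficient vector in $(\nu,\theta)$ then has unit length. Add the inequalities $\pm\theta\ge0$. Place first the redundant inequalities $\theta+1\ge0$, $\theta+1+2t\ge0$ and $\theta+1-2t\ge0$. Finally, repeat an inequality if necessary to make $N$ odd. ∎

We now build a matrix from these data. Put $r=N+4$, $J=\{1\}\cup\{4,\dots,r\}$ and

$$(\chi(1),\dots,\chi(r))=(1,2,3,\ 1,2,\dots,N,\ 1).$$

We work in $\mathbb R^n=\mathbb R^{r+3}\times\mathbb R^N$, and name the coordinates by their unit vectors $e_0,\dots,e_{r+2}$ and $f_1,\dots,f_N$. For $\mu>1$, let

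$$W=\begin{pmatrix}\mu^3K+F&X\\X^T&P\end{pmatrix},\qquad P=(1-\mu^{-1})RR^T+\mu^{-1}I,$$

where $K$ is given by (2.3), and $F$ and $X$ are as follows.

- $F$ is symmetric. It has $F_{ii}=1$ for $1\le i\le r$, and $F_{i,i+1}=-1$ for $1\le i<r$, except that $F_{23}=1-2\kappa$. Its other entries are zero.
- Rows $0$ and $r+1$ of $X$ are zero, and row $r+2$ consists of ones. Rows $2$ and $3$ are $(p-q)^T$ and $(p+q)^T$.
- For $i\in J$, row $i$ of $X$ has $-1$ in column $\chi(i)$, and $1$ in the columns $\chi(i\pm1)$ that are defined. Its other entries equal $1+\max_k(|p_k|+|q_k|)$.

The matrix $P$ is positive definite, with unit diagonal and off-diagonal entries in $(-1,1)$. Rows 2 and 3 of $X$ begin with $(1,-1,3)$ and $(1,3,-1)$. Hence, for $i,i'\in\{1,\dots,r\}$ with $|i-i'|=1$ and $\{i,i'\}\ne\{2,3\}$,

$$X_{i,\chi(i)}=-1,\qquad X_{i',\chi(i)}=1,\qquad X_{ik}+X_{i'k}>0\quad\text{for }k\ne\chi(i),\chi(i').\tag{4.1}$$

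On the excluded pair, the vectors $y_t=\frac{1-t}2e_2+\frac{1+t}2e_3$, $|t|\le1$, satisfy

$$y_t^TKy_t=0,\qquad y_t^TFy_t=\psi(t),\qquad X^Ty_t=p+tq.\tag{4.2}$$

In the next two lemmas the instance is fixed and $\mu$ tends to infinity. An explicit value of $\mu$ is chosen afterwards.

**Lemma 4.2.** *For all sufficiently large $\mu$, the matrix $W$ is nonsingular, and $W^{-1}$ is copositive if and only if the instance is not solvable.*

*Proof.* Since $\|P^{-1}\|\le\mu$, the Schur complement of $P$ in $W$ is

$$\Sigma=\mu^3K+F-XP^{-1}X^T=\mu^3K+O(\mu).$$

By Lemma 2.8, for large $\mu$ it is nonsingular and positive definite on $\ker\pi$, and $\Sigma^{-1}=O(\mu^{-3})$. So $W$ is nonsingular, and positive definite on the kernel of $(y,w)\mapsto\pi y$.

*Suppose that the instance is not solvable.* By Lemmas 2.7 and 2.8, it is enough to find for each $y\in\Gamma$ a vector $w\ge0$ such that the form of $W$ is nonpositive at $(y,w)$.

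First let $y=ae_i+be_{i'}$, with $i,i'$ as in (4.1) and $a\ge b\ge0$. The principal submatrix of $W$ on $e_i,e_{i'},f_{\chi(i)}$ is $vv^T$ with $v=(1,-1,-1)^T$. So $w=(a-b)f_{\chi(i)}$ gives the value zero. For $y=ae_1+be_0$ or $y=ae_r+be_{r+1}$, take $w=af_1$. On the two cones of $\Gamma$ containing $e_{r+2}$, take $w=0$.

By homogeneity, only the vectors $y_t$ remain. By (4.2), we must show that for all large $\mu$,

$$\min_{w\ge0}\big(\psi(t)+2w^T(p+tq)+w^TPw\big)\le0\qquad\text{for all }|t|\le1.$$

Suppose that this fails at some $t$. The minimiser $w$ satisfies $Pw+p+tq\ge0$ and $w^T(Pw+p+tq)=0$, so $w^TPw<\psi(t)\le1$. Thus $\|w\|^2\le\mu$, and $\nu=(1-\mu^{-1})R^Tw$ satisfies

$$\|\nu\|^2<\psi(t),\qquad R\nu+p+tq\ge-\mu^{-1}w\ge-\mu^{-1/2}\mathbf 1.$$

If this happened for arbitrarily large $\mu$, a limit point of the pairs $(t,\nu)$ would lie in $\Pi$ and satisfy $\|\nu\|^2\le\psi(t)$. This contradicts Lemma 4.1.

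*Suppose that the instance is solvable.* Fix $(t,\nu)\in\Pi$ with $\|\nu\|^2<\psi(t)$. The vector

$$x=(\mu^3Ky_t,\ R\nu+p+tq)$$

is nonnegative and equals $W(y_t,0)+h$, where $h=(-Fy_t,R\nu)$. By (4.2) and block inversion,

$$x^TW^{-1}x=-\psi(t)+h^TW^{-1}h=-\psi(t)+\nu^TR^TP^{-1}R\nu+s^T\Sigma^{-1}s,$$

where $s=Fy_t+XP^{-1}R\nu=O(\mu)$. From $P\succeq(1-\mu^{-1})RR^T$ we get $R^TP^{-1}R\preceq(1-\mu^{-1})^{-1}I$. Therefore

$$x^TW^{-1}x\le\|\nu\|^2-\psi(t)+O(\mu^{-1}),$$

which is negative for large $\mu$. ∎

To define the factor, put

$$z_0=e_0,\qquad z_r=e_{r+1},\qquad z_\infty=e_{r+2},$$

$$z_i=e_i+e_{i+1}\quad(1\le i<r,\ i\ne2),\qquad z_i'=e_i+f_{\chi(i)}\quad(i\in J).$$

Arrange these vectors in the list

$$z_3,\ z_4',\ z_4,\ z_5',\ z_5,\ \dots,\ z_r',\ z_r,\ z_\infty,\ z_0,\ z_1',\ z_1.\tag{4.3}$$

For each two consecutive vectors $z,\tilde z$ of the list, give $B$ the columns $W(z+2\tilde z)$ and $W(2z+\tilde z)$.

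**Lemma 4.3.** *For all sufficiently large $\mu$, we have $B\ge0$, $\operatorname{rank}B=n$ and $BB^T>0$. Each column has two or three zero entries, and some column has two. Moreover, $\mathcal L(B)=\mathbb RW^{-1}$.*

*Proof.* *Zero entries.* By (4.1) and the sign pattern of $K$, for large $\mu$ we have $Wz\ge0$ for each $z$ in (4.3), with

$$\begin{aligned}
Z(Wz_i)&=\{e_i,e_{i+1},f_{\chi(i)},f_{\chi(i+1)}\}&&(1\le i<r,\ i\ne2),\\
Z(Wz_i')&=\{e_{i-1},e_i,e_{i+1},f_{\chi(i)}\}&&(i\in J),\\
Z(Wz_0)&=\{e_{r+2},e_0,e_1,f_1,\dots,f_N\},\\
Z(Wz_r)&=\{e_r,e_{r+1},e_{r+2},f_1,\dots,f_N\},\\
Z(Wz_\infty)&=\{e_{r+1},e_{r+2},e_0\}.
\end{aligned}$$

The rest of the proof uses the size of $\mu$ only through these signs and the nonsingularity of $W$. Intersecting these sets gives the zero entries of the columns of $B$:

| Consecutive pair | Zero entries of its two columns |
|---|---|
| $z_{i-1},z_i'$ with $i\in J$ | $e_{i-1},e_i,f_{\chi(i)}$ |
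| $z_i',z_i$ with $i\in J$ | $e_i,e_{i+1},f_{\chi(i)}$ |
| $z_r,z_\infty$ | $e_{r+1},e_{r+2}$ |
| $z_\infty,z_0$ | $e_{r+2},e_0$ |

In each row, both vectors of the pair are supported in the listed set. Hence $W^{-1}\in\mathcal L(B)$. The three sets $\{e_0,e_1,f_1\}$, $\{e_5,e_6,f_2\}$ and $\{e_{r+1},e_{r+2}\}$ occur and are pairwise disjoint, so $BB^T>0$.

*Rank.* Regard the vectors of (4.3) with two nonzero entries as the edges of a graph on $e_1,\dots,e_r,f_1,\dots,f_N$. This graph is connected, and contains the cycle $f_1,e_4,\dots,e_r$ of odd length $N+2$. A vector orthogonal to the whole list alternates in sign along the edges, and so vanishes on this graph. It also vanishes at $e_0,e_{r+1},e_{r+2}$. Thus (4.3) spans $\mathbb R^n$, and $\operatorname{rank}B=n$.

*Uniqueness.* Let $A'\in\mathcal L(B)$ and $T=A'W$. Then $WT$ is symmetric. For each consecutive pair $z,\tilde z$, both $Tz$ and $T\tilde z$ are supported in the set given in the table.

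Each of $z_0,z_r,z_\infty$ belongs to two pairs. Intersecting the corresponding sets gives

$$Tz_0=c_0z_0,\qquad Tz_r=c_rz_r,\qquad Tz_\infty=c_\infty z_\infty.$$

Since $z_0^TWz_r\ne0$, symmetry gives $c_0=c_r$. Subtracting $c_0W^{-1}$ from $A'$, we may assume that $Tz_0=Tz_r=0$. We must show that $T=0$.

Let $z$ be any vector of the list other than $z_0,z_r,z_\infty$, and write $Tz=(y,w)$. By the table, $y$ is supported on two consecutive indices in $\{1,\dots,r\}$, and $w$ has at most one nonzero entry. (For $z=z_i'$, use both pairs containing it.) Symmetry gives $z_0^TWTz=z_r^TWTz=0$, that is,

$$\sum_i(i-1)y_i=\sum_i(r-i)y_i=0.$$

On two consecutive indices this system has determinant $-(r-1)$, so $y=0$.

For $z=z_4$, the two pairs allow $w$ to be supported only at $f_1$ and only at $f_2$, respectively. Hence $Tz_4=0$. As $z_4^TWz_\infty>0$, symmetry gives $Tz_\infty=0$. Returning to a general $z$, we find $\mathbf 1^Tw=z_\infty^TWTz=0$, so $w=0$. Thus $T$ vanishes on the spanning list (4.3). ∎

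**Theorem 4.4.** *Given a rational matrix $B\ge0$, it is NP-hard to decide whether $BB^T\in\operatorname{int}(\mathcal C^*)$. This holds even if $\operatorname{rank}B=n$, $BB^T>0$, every column of $B$ has at most three zero entries, and some column has exactly two.*

*Proof.* Take $B$ as above, with $\mu$ large. Each column $u$ is a zero of $W^{-1}$, and $W^{-1}u$ is nonnegative and nonzero. So $-W^{-1}$ is not copositive, by Lemma 2.1. Now (3.1) and Lemmas 4.2 and 4.3 give

$$BB^T\in\operatorname{int}(\mathcal C^*)\iff W^{-1}\notin\mathcal C\iff\text{the instance is solvable}.$$

It remains to compute a suitable $\mu$. A symmetric matrix fails to be copositive exactly when some principal submatrix has negative determinant and nonnegative adjugate [2]. By Jacobi's identity, the signs of the minors of $W^{-1}$ are determined by those of $W$. So the conclusions of Lemmas 4.2 and 4.3 hold as soon as all minors of $W$, and all entries of $Wz$ for $z$ in (4.3), have their eventual signs.

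Choose a common denominator $c$ such that the entries of $c\mu W$ are integer polynomials in $\mu$. Let the integer $M$ bound the sum of the absolute values of the coefficients of each entry. Both $c$ and $M$ can be computed in polynomial time. For each minor of $c\mu W$, and each entry of $c\mu Wz$, the corresponding sum is at most $n!M^n$. By Cauchy's root bound, each of these polynomials has constant sign for $\mu>1+n!M^n$.

We may therefore take $\mu=2+n!M^n$. This number has polynomial bit length, so $B$ can be computed in polynomial time. ∎

Theorem 4.4 shows that both bounds on the number of zeros in Section 3 are sharp. For factors of full rank with $BB^T>0$, one column with at most one zero entry settles the question, while the presence of a column with two leaves it NP-hard. A bound of two zeros on all columns gives a polynomial-time test, while a bound of three does not unless $\mathrm P=\mathrm{NP}$. The reduction uses numbers of exponential magnitude, and we do not know whether the problem with three zeros per column is strongly NP-hard.
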